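\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the Cost of Replicating a Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance and the concentration of the missing mass, like those of any function of $n$ IID observations, are nonlinear functionals of an unknown sampling law. Measuring them seems to require independent replications, at $n$ observations each.

We show that in expectation, and with signed weights, a further replication costs only $O(\sqrt n)$ observations. One universal resampling scheme on $n+O(k\sqrt n)$ observations estimates any product of $k$ means of statistics bounded by one, with bias exponentially small in $k$. With $d$ spare observations, the worst-case bias for a 1-Lipschitz function of the mean of a $[0,1]$-valued statistic is $\Theta(\min\{1,\sqrt n/d\})$. The lower bound comes from the missing mass in feature sampling. For fixed $0<\delta\leqslant1$, the distribution of such a mean across $M$ populations can be learned from $(1+\delta)n$ observations of each, and the minimax Wasserstein risk for the worst statistic is $\Theta(\min\{n,\log M\}^{-1/2})$.
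\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X=(X_1,\ldots,X_n)$ be an IID sample from an unknown distribution $P$ on a space $\X$. For discrete $P=(p_s)$, the missing mass~\cite{good} is
\begin{align}
M_0=\sum_s p_s\,\mathbb{I}(s\notin X).
\end{align}
Its fluctuations have been studied through concentration inequalities~\cite{mcallester,benhamou}, and Skorski~\cite{skorski} proposed its maximal variance as a benchmark for them. Worst-case constants stand in for what one would rather know, namely the law of the fluctuations under the $P$ at hand. We ask how much data it takes to measure that law.

The obstacle is common to all statistics. For $f$ on $\X^n$ put
\begin{align}
\theta_P(f)=\E_P f(X_1,\ldots,X_n).
\end{align}
One sample estimates $\theta_P(f)$ without bias. But the variance involves $\theta_P(f)^2$, and concentration around the mean involves all the powers $\theta_P(f)^k$. In general, unbiased estimation of the $k$-th power needs $kn$ observations~\cite{halmos}. For example, if $f$ indicates that a symbol of probability $p$ is missing, then the target $(1-p)^{kn}$ is a polynomial of degree $kn$.

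We therefore allow a small bias, and study the extremal problem with $d$ spare observations:
\begin{align}\label{eq:beta}
\beta(n,d)=\sup_{\X,f,\varphi}\,\inf_{g}\,\sup_P\,\bigl|\E_P\,g-\varphi(\theta_P(f))\bigr| .
\end{align}
Here $f:\X^n\to[0,1]$ is arbitrary, $\varphi$ is 1-Lipschitz, and $g$ is a bounded function of $n+d$ observations. The range of most interest is $d<n$, where the data do not contain even two disjoint samples.

\subsection{Related Work}

The maximal variance of $M_0$ has order $n^{-1}$. The constant $0.477$ stated in~\cite{skorski} is, however, too large. The indicators in $M_0$ are negatively correlated, so
\begin{align}\label{eq:varM}
\Var[M_0]\leqslant\sum_s p_s^2(1-p_s)^n\leqslant\frac{1}{\e n}.
\end{align}
The derivation in~\cite{skorski} replaces $1-(1-p_s)^n$ by $np_s$, which is inaccurate when $np_s$ is of order one. We use only \eqref{eq:varM}.

For general statistics, most attention has gone to the variance. The jackknife uses one spare observation and is biased upwards~\cite{efronstein}. Iterated jackknives give two-sided bounds~\cite{bousquet}, and unbiased estimators use two disjoint samples~\cite{xu}. The jackknife and the bootstrap can be inconsistent in high dimensions~\cite{elkaroui,clarte}.

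For $n=1$, problem \eqref{eq:beta} is one of polynomial approximation; see~\cite{jiaohan}. From $t$ flips of each of sufficiently many coins, the distribution of their biases can be learned with error $\Theta(1/t)$~\cite{tian}, and~\cite{vinayak} treats fewer coins. Applied to disjoint samples, these results have $t=\lfloor1+d/n\rfloor$, so for $d<n$ they recover only the mean.

Several of our ideas are borrowed. The $\sqrt n$ scale comes from the approximation of $x^n$~\cite{newman} and of the OR function~\cite{kls,bcwz}. Paying $n$ once for a sample, and then $\sqrt n$ for each projection onto the stationary state, is the accounting of quantum walk search~\cite{ambainis,mnrs}. Reusing one state for many measurements is the idea of~\cite{marriott}. Our scheme is a classical, signed counterpart of these. The truncation that prevents errors from accumulating follows Sherstov~\cite{sherstov}. The lower bounds use moment matching, as in~\cite{wuyang}. To our knowledge, the statistical results below have not appeared before.

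\subsection{Summary of Contribution}

\begin{itemize}
\item A signed resampling scheme, independent of the statistics and of $P$, which imitates $k$ replications in expectation from $n+O(k\sqrt n)$ observations. It applies to products of bounded statistics, and hence to every continuous functional of the law of a bounded statistic.
\item The solution of \eqref{eq:beta} up to absolute constants, for all $n$ and $d$. The same rate says how well $n+d$ terms of a conditionally IID sequence determine the law of $\theta_P(f)$. A missing mass event attains this rate.
\item A consistent estimator of that law from many populations, with fewer than two replications in each. Its rate is minimax when $d$ is proportional to $n$.
\item Applications to the fluctuations of statistics and test errors, the missing mass included, and to algorithms with small memory.
\end{itemize}
The first two items concern bias only. Statements about the actual error need many populations (\Cref{thm:pop}) or a stability hypothesis (\Cref{cor:one}).

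\section{Results}

All functions are measurable. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsection{Signed Replication}

Shuffle the $n+d$ observations uniformly and put the first $n$ of them into $n$ slots. A \emph{refresh} overwrites a uniformly chosen slot with the next unused observation. Let $u=(u_1,\ldots,u_k)$ be non-negative integers with sum at most $d$, and let $Y_r\in\X^n$ be the content of the slots after $u_1+\dots+u_r$ refreshes. Write $\E^*_u$ for the average over the shuffle and the choices of slots, with the data fixed.

A \emph{scheme} is a real array $w=(w_u)$, with norm $\|w\|=\sum_u|w_u|$. It turns a function $g$ of $k$ samples into the estimator
\begin{align}
\widehat g=\sum_u w_u\,\E^*_u\,g(Y_1,\ldots,Y_k).
\end{align}
We say that the scheme has \emph{error} $\eta$ if
\begin{align}
\Bigl|\E_P\,\widehat g-\prod_{r=1}^k\theta_P(f_r)\Bigr|\leqslant\eta,\qquad g=f_1\otimes\dots\otimes f_k,
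\end{align}
for all $\X$, all $P$, and all $f_r:\X^n\to\mathbb{C}$ with $|f_r|\leqslant1$.

\begin{theorem}[Replication]\label{thm:rep}
Let $n,k,b\geqslant1$ be integers.
\begin{enumerate}
\item[(a)] If $d\geqslant18k\sqrt n$, there is a scheme with error $16^{-k}$. If also $d\leqslant n$, its norm is at most $\exp(Ck^2n/d)$.
\item[(b)] If $d\geqslant Ck\sqrt{nb}$, there is a scheme with error $4^{-bk}$.
\end{enumerate}
\end{theorem}

No smoothness, symmetry or approximate normality of the statistics is assumed.

\begin{corollary}[Functionals of the Sampling Law]\label{cor:law}
\leavevmode
\begin{enumerate}
\item[(a)] Let a statistic $T$ on $\X^n$ take at most $2^b$ values. The mean of any $[-1,1]$-valued function of $k$ independent copies of $T$ can be estimated from $n+O(k\sqrt{nb})$ observations, with bias at most $2^{-bk}$.
\item[(b)] Let $\Phi$ be a weakly continuous functional of probability measures on a compact metric space $\mathcal Y$, and let $\epsilon>0$. For every $n$ and $T:\X^n\to\mathcal Y$, the value of $\Phi$ at the law of $T$ can be estimated from $n+O_{\Phi,\epsilon}(\sqrt n)$ observations, with bias at most $\epsilon$.
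\end{enumerate}
Both bounds hold for every $P$.
\end{corollary}

For $T\in[0,1]$, part (b) covers each central moment, the log-Laplace transform at a given point, and $\E\,h(T-\E T)$ for any continuous $h$.

\subsection{Extreme Bias Behavior}

Draw $P$ from a prior $\pi$, and then draw IID observations from $P$. Let $\mu_\pi$ be the law of $\theta_P(f)$, and let $W_1$ be the Wasserstein distance. Define
\begin{align}
\iota(n,d)=\sup W_1(\mu_\pi,\mu_{\pi'}),
\end{align}
where the supremum is over $\X$, over $f:\X^n\to[0,1]$, and over priors $\pi,\pi'$ that give the same law to $n+d$ observations.

In \emph{feature sampling}~\cite{battiston}, each observation displays feature $s$ with probability $p_s$, independently over $s$. The missing mass is the sum of $p_s$ over the features not displayed in the sample.

\begin{theorem}[Extreme Bias]\label{thm:bias}
For all $n,d\geqslant1$,
\begin{align*}
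c\min\Bigl\{1,\frac{\sqrt n}{d}\Bigr\}\leqslant\iota(n,d)\leqslant2\beta(n,d)\leqslant C\min\Bigl\{1,\frac{\sqrt n}{d}\Bigr\}.
\end{align*}
The lower bound holds already in feature sampling, with $f$ the indicator that the missing mass is zero.
\end{theorem}

Thus $d$ spare observations give the resolution of about $d/\sqrt n$ independent replications. For instance, the law of $1.01n$ observations determines the law of the random probability $P^n(A)$ within $O(n^{-1/2})$, for every event $A\subset\X^n$.

The proof derives $\beta\leqslant C/k$ from any scheme with error $16^{-k}$. Hence the cost $k\sqrt n$ in \Cref{thm:rep}(a) is optimal for all $k$ above an absolute constant.

\subsection{Many Populations}

Let $P_1,\ldots,P_M$ be drawn independently from an unknown $\pi$, and take $n+d$ observations from each. The minimax risk for the worst statistic $f:\X^n\to[0,1]$ is
\begin{align}
\mathcal R(n,d,M)=\sup_{\X,f}\,\inf_{\widehat\mu}\,\sup_\pi\,\E\,W_1(\widehat\mu,\mu_\pi).
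\end{align}

\begin{theorem}[Minimax Risk]\label{thm:pop}
For $1\leqslant d\leqslant n$ and $M\geqslant2$,
\begin{align}
\mathcal R&\leqslant C\Bigl(\frac{\sqrt n}{d}+\sqrt{\frac{n}{d\log M}}\Bigr),\\
\mathcal R&\geqslant c\Bigl(\min\Bigl\{1,\frac{\sqrt n}{d}\Bigr\}+\frac1{\sqrt{\log M}}\Bigr).
\end{align}
In particular, for fixed $\delta>0$ and $\delta n\leqslant d\leqslant n$,
\begin{align}
\mathcal R=\Theta_\delta\bigl(\min\{n,\log M\}^{-1/2}\bigr).
\end{align}
\end{theorem}

So the variation between populations can be separated from the sampling noise, although no population supplies two independent values of $f$. We do not determine the exact dependence on $n/d$ when $d=o(n)$ and $M$ is moderate.

\subsection{Application: Measuring Fluctuations}

The missing mass is not observed, but it is a test error. For a loss $\ell:\X^n\times\X\to[0,1]$ put $R=\int\ell(X,z)\,\mathrm{d}P(z)$. The choice $\ell=\mathbb{I}(z\notin X)$ gives $R=M_0$.

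\begin{corollary}[Test Errors]\label{cor:test}
Let $1\leqslant k\leqslant n$ and $t\in\mathbb{R}$. For every loss $\ell$, the characteristic function of $\sqrt n\,(R-\E R)$ at $t$ can be estimated from $n+O((k+|t|)\sqrt n)$ observations, with bias at most
\begin{align}
|t|\sqrt{n\Var[R]/k}+3/k .
\end{align}
For the missing mass this is at most $|t|/\sqrt{\e k}+3/k$, for every alphabet and every distribution.
\end{corollary}

For an observed statistic we can also bound the error of a single estimate. Let $T$ be real with variance $\sigma^2$, and let $\psi$ be the characteristic function of $T-\E T$. Define
\begin{align}
\widehat\psi_u(t)=\E_u^*\exp\Bigl(\ii t\Bigl(T(Y_1)-\frac1k\sum_{r=1}^kT(Y_r)\Bigr)\Bigr).
\end{align}
This is the characteristic function of an ordinary resampling distribution.

\begin{corollary}[One Sample]\label{cor:one}
Let $18k\sqrt n\leqslant d\leqslant n$, and let $\widehat\psi=\sum_uw_u\widehat\psi_u$ with $w$ from \Cref{thm:rep}(a). Then
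\begin{multline}
\E|\widehat\psi(t)-\psi(t)|\leqslant\frac{|t|\sigma}{\sqrt k}+16^{-k}\\
+\e^{Ck^2n/d}\max_u\sqrt{\Var[\widehat\psi_u(t)]}.
\end{multline}
\end{corollary}

Suppose that $d\geqslant\delta n$, that $\sigma\leqslant1$, and that $\max_u\Var[\widehat\psi_u(t)]\to0$ for each fixed $k,t$. Then $\psi(t)$ is recovered to any accuracy by taking $k$ large. The resampling distributions only have to stop fluctuating. They need not be correct, and the limit need not be normal.

\subsection{Application: No-Go Regimes for Small Memory}

Consider an algorithm with at most $2^b$ memory states which reads $L$ observations once, in order. Its transitions may depend on time and on fresh randomness. Its final state decides acceptance.

\begin{corollary}[Memory and Samples]\label{cor:stream}
Suppose that two priors give the same law to $N$ observations, where $N\geqslant CL^{2/3}b^{1/3}$ and $b\geqslant 1$. Then the acceptance probabilities under the two priors differ by at most $2^{1-(Lb^2)^{1/3}}$.
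\end{corollary}

Thus a lower bound of $N$ observations proved by \emph{exact} moment matching rises to $\Omega(N^{3/2}/\sqrt b)$ for $b$ bits of memory. Particular problems, such as parity learning, admit much stronger bounds~\cite{raz}. The corollary uses no structure of the problem.

\section{Preliminaries}

We work in $L^2(P^n)$. Let $\Pi$ be the orthogonal projection onto the constants. Let $E_i$ integrate out the $i$-th coordinate, and put $K=\frac1n\sum_iE_i$. This is the transition operator of one refresh.

\begin{lemma}[Hoeffding Decomposition]\label{lem:spec}
The operator $K$ is self-adjoint and fixes the constants. On their orthogonal complement its spectrum lies in $\{1-j/n:1\leqslant j\leqslant n\}$.
\end{lemma}
\begin{proof}
The $E_i$ are commuting orthogonal projections with product $\Pi$. On a joint eigenspace where exactly $j$ of them vanish, $K$ equals $1-j/n$.
\end{proof}

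We also need two results on polynomials. For a polynomial $q$, let $\|q\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

\begin{lemma}[Approximating OR~\cite{kls,bcwz}]\label{lem:or}
For $n\geqslant1$ and $0<\rho\leqslant1/4$, there is a real polynomial of degree at most $C\sqrt{n\log(1/\rho)}$ which equals $1$ at $0$ and has modulus at most $\rho$ at $1,\ldots,n$.
\end{lemma}

\begin{lemma}[Jackson's Theorem~\cite{devore}]\label{lem:jackson}
Let $\varphi$ be 1-Lipschitz on $[0,1]$ with $\varphi(0)=0$, and let $k\geqslant1$. There is a polynomial $Q$ of degree at most $k$ with $|Q-\varphi|\leqslant C/k$ on $[0,1]$ and $\|Q\|_1\leqslant C8^k$.
\end{lemma}
\begin{proof}
The first bound is Jackson's, and it gives $|Q|\leqslant C$ on $[0,1]$. The unit disc lies in the ellipse with foci $0,1$ through $-1$. By Bernstein's inequality for this ellipse, $|Q|\leqslant C(3+2\sqrt2)^k$ on the disc. Cauchy's estimate gives the same bound for each of the $k+1$ coefficients.
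\end{proof}

Finally, $W_1(\mu,\mu')$ is the supremum of $|\int\varphi\,\mathrm{d}(\mu-\mu')|$ over 1-Lipschitz $\varphi$. Complex $\varphi$ may be allowed, as one sees by coupling.

\section{Proofs}

\subsection{Proof of \Cref{thm:rep}}

\subsubsection{Operator Formulation}
Regard each $f_r$ as a multiplication operator, of norm at most one. For operators $A_1,\ldots,A_k$ put
\begin{align}
[A_1,\ldots,A_k]=\int A_1f_1A_2f_2\cdots A_kf_k\mathbf 1\,\mathrm{d}P^n .
\end{align}
This bracket is multilinear and has modulus at most $\prod_r\|A_r\|$. Our target is
\begin{align}
[\Pi,\ldots,\Pi]=\prod_r\theta_P(f_r).
\end{align}
The shuffled data are IID, so the contents of the slots form a Markov chain with operator $K$, started from $P^n$. Hence
\begin{align}
\E_P\,\E_u^*\prod_rf_r(Y_r)=[K^{u_1},\ldots,K^{u_k}].
\end{align}
Now let $q_1,\ldots,q_k$ be real polynomials whose degrees sum to at most $d$. By multilinearity, $[q_1(K),\ldots,q_k(K)]$ equals $\E_P\,\widehat g$ for a scheme of norm at most $\prod_r\|q_r\|_1$. That scheme depends only on the polynomials.

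\subsubsection{From One Filter to $k$ Projections}
Let $\rho\leqslant1/4$, and let $q$ be a real polynomial with
\begin{align}\label{eq:filter}
q(1)=1,\qquad|q(1-j/n)|\leqslant\rho\quad(1\leqslant j\leqslant n).
\end{align}
By \Cref{lem:spec}, $H=q(K)$ has the form $\Pi+D$, where $\Pi D=D\Pi=0$ and $\|D\|\leqslant\rho$. For $|z|<1/\rho$ define
\begin{align}
\Pi(z)&=\Pi+(1-z)D(1-zD)^{-1},\\
F(z)&=[\Pi(z),\ldots,\Pi(z)].
\end{align}
Then $F$ is analytic and $F(1)$ is the target. On the circle $|z|=1/(2\rho)$ we have $\|\Pi(z)\|\leqslant1+2\rho\leqslant2$. So the Taylor coefficients of $F$ at zero satisfy $|F_i|\leqslant2^k(2\rho)^i$, and
\begin{align}\label{eq:trunc}
\Bigl|F(1)-\sum_{i<k}F_i\Bigr|\leqslant2(4\rho)^k\leqslant(8\rho)^k .
\end{align}

It remains to realize the partial sum by a scheme. Since $H^{j+1}=\Pi+D^{j+1}$, for $|z|<1$ we have
\begin{align}
\Pi(z)=(1-z)\sum_{j\geqslant0}z^jH^{j+1}.
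\end{align}
The sum $\sum_{i<k}F_i$ is the coefficient of $z^{k-1}$ in $F(z)/(1-z)$, so it equals
\begin{align}\label{eq:scheme}
\sum_{|j|<k}(-1)^{k-1-|j|}\binom{k-1}{|j|}[H^{j_1+1},\ldots,H^{j_k+1}].
\end{align}
Here $j=(j_1,\ldots,j_k)$ has non-negative integer entries with sum $|j|$. Each bracket contains fewer than $2k$ factors $H$. The moduli of the coefficients add up to
\begin{align}
\sum_{i<k}\binom{k-1}{i}\binom{i+k-1}{k-1}\leqslant8^k .
\end{align}
Also $\|q\|_1\geqslant q(1)=1$. We conclude that if $d\geqslant2k\deg q$, then \eqref{eq:scheme} defines a scheme with error $(8\rho)^k$ and norm at most $8^k\|q\|_1^{2k}$.

\subsubsection{Choosing the Filter}
For (b), take the polynomial of \Cref{lem:or} with $\rho=4^{-b}/8$, evaluated at $n(1-x)$. It satisfies \eqref{eq:filter} and has degree $O(\sqrt{nb})$.

For (a), put
\begin{align}
s=\min\Bigl\{n,\Bigl\lfloor\frac{d^2}{324k^2n}\Bigr\rfloor\Bigr\}\geqslant1,
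\end{align}
and let $\alpha=1-s/(2n)$ and $m=\lceil8\sqrt{n/s}\rceil$. With $T_m$ the Chebyshev polynomial, take
\begin{align}
q(x)=\frac{T_m(2x^s/\alpha-1)}{T_m(2/\alpha-1)}.
\end{align}
For $0\leqslant x\leqslant1-1/n$ we have $x^s\leqslant\e^{-s/n}\leqslant\alpha$, so the numerator has modulus at most one. Since $2/\alpha-1\geqslant1+s/n$, the denominator is at least
\begin{align}
\tfrac12\bigl(1+\sqrt{s/n}\bigr)^m\geqslant\tfrac12\,2^{m\sqrt{s/n}}\geqslant128 .
\end{align}
Thus \eqref{eq:filter} holds with $\rho=1/128$, and the error is $16^{-k}$. Moreover $m\leqslant9\sqrt{n/s}$, so $2k\deg q\leqslant18k\sqrt{ns}\leqslant d$.

The polynomial $T_m(2x/\alpha-1)$ has only positive roots, so its coefficients alternate in sign. Evaluating it at $x=-1$ and using $\alpha\geqslant1/2$ gives $\|q\|_1\leqslant T_m(5)\leqslant10^m$. If $d\leqslant n$, then $s\geqslant d^2/(648k^2n)$, and so $m\leqslant Ckn/d$. The norm of the scheme is then at most $8^k10^{2km}\leqslant\exp(Ck^2n/d)$.

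\subsection{Proof of \Cref{thm:bias}}

\subsubsection{Upper Bound}
We may assume $\varphi(0)=0$. Let $k=\lfloor d/(18\sqrt n)\rfloor$. If $k=0$, the estimator $g=0$ suffices.

Otherwise apply \Cref{thm:rep}(a) with $j$ of the functions equal to $f$ and the others equal to $1$. This estimates $\theta_P(f)^j$ with bias at most $16^{-k}$, for each $j\leqslant k$. Combine these estimators with the coefficients of $Q$ from \Cref{lem:jackson}. The resulting bias is at most
\begin{align}
C/k+C8^k16^{-k}\leqslant C'\sqrt n/d .
\end{align}

If two priors give the same law to $n+d$ observations, then every estimator has the same mean under both. An estimator with bias at most $\epsilon$ therefore forces $|\int\varphi\,\mathrm{d}(\mu_\pi-\mu_{\pi'})|\leqslant2\epsilon$. Hence $\iota\leqslant2\beta$.

\subsubsection{An Oscillating Pair of Measures}
For $\tau>0$ and $0\leqslant v\leqslant1$ put
\begin{align}
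G(v)=\frac{(1-v)^{1+\ii\tau}-1}{v},
\end{align}
extended by continuity to the endpoints. Note that $|G(v)|\leqslant\min\{2/v,|1+\ii\tau|\}$.

\begin{lemma}\label{lem:pair}
There is an absolute $h_0\in(0,1]$ with the following property. Let $n,m\geqslant1$ be integers and $\frac1{4n}\leqslant a\leqslant\frac14$. Suppose that $h=\sqrt{4na}/m\leqslant h_0$. Then there are $0<\tau\leqslant C/h$ and atomless measures $\omega_\pm$ on $[1-2a,1]$, of mass at most $\pi/3$ and with equal moments of orders $0,\ldots,m$, such that
\begin{align}
\Bigl|\e^{\int G(y^n)\,\mathrm{d}\omega_+}-\e^{\int G(y^n)\,\mathrm{d}\omega_-}\Bigr|&\geqslant c,\label{eq:pair1}\\
\Bigl|\int(1-y^n)^{1+\ii\tau}\,\mathrm{d}(\omega_+-\omega_-)\Bigr|&\geqslant c.\label{eq:pair2}
\end{align}
\end{lemma}

\begin{proof}
Let $\kappa(x)=\cos(5x)(\sin x/x)^4$. The Fourier transform of $(\sin x/x)^4$ vanishes outside $(-4,4)$ and equals $2\pi/3$ at zero. Therefore
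\begin{align}\label{eq:kappa}
\int\kappa\,\e^{\ii\xi x}\mathrm{d}x=0\ \ (|\xi|\leqslant1),\qquad\int\kappa\,\e^{5\ii x}\mathrm{d}x=\frac\pi3 .
\end{align}
Put $\bar n=4na\geqslant1$. Let $\kappa_\pm$ be the positive and negative parts of $\kappa$, and let $\omega_\pm$ be the images of $\kappa_\pm(x)\,\mathrm{d}x$ under
\begin{align}
y=1-a\bigl(1-\cos(\bar n^{-1/2}+x/m)\bigr).
\end{align}
A polynomial of degree at most $m$ in $y$ is a combination of the functions $\e^{\ii jx/m}$ with $|j|\leqslant m$. So the moments agree by \eqref{eq:kappa}, and the common mass is $\frac12\int|\kappa|\leqslant\pi/3$.

We have $y^n=U(1+hx)$, where
\begin{align}
U(v)=\bigl(1-a(1-\cos(v/\sqrt{\bar n}))\bigr)^n .
\end{align}
The following bounds hold for all admissible $n,a$:
\begin{align}
&U(v)\geqslant1-\tfrac{v^2}8,\qquad|U''(v)|\leqslant\tfrac14+\tfrac{v^2}{16},\\
&\tfrac78\leqslant U(1)\leqslant\e^{-1/9},\qquad\tfrac{7\sin1}{32}\leqslant-U'(1)\leqslant\tfrac14 .
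\end{align}
Hence $\lambda=-U'(1)/(1-U(1))$ lies between two positive absolute constants. Set $\tau=5/(\lambda h)$. By Taylor's formula, for $|hx|$ below a small absolute constant,
\begin{align}\label{eq:phase}
\tau\log(1-y^n)=\tau\log(1-U(1))+5x+O(hx^2).
\end{align}

If the lemma were false, there would be a sequence of parameters with $h\to0$ along which the left side of \eqref{eq:pair1} or of \eqref{eq:pair2} tends to zero. Pass to a subsequence on which $U(1)\to v_0\in[7/8,1)$ and $(1-U(1))^{\ii\tau}\to\zeta$, with $|\zeta|=1$. By \eqref{eq:phase}, for each fixed $x$,
\begin{align}
y^n\to v_0,\qquad(1-y^n)^{1+\ii\tau}\to(1-v_0)\zeta\e^{5\ii x}.
\end{align}
By \eqref{eq:kappa} and dominated convergence, the left side of \eqref{eq:pair2} tends to $(1-v_0)\pi/3>0$.

For \eqref{eq:pair1} we need a dominating function. If $|x|\leqslant1/h$, then $y^n\geqslant1/2$ and $|G(y^n)|\leqslant4$. Otherwise $|G(y^n)|\leqslant C/h\leqslant C|x|$. Since $(1+|x|)|\kappa|$ is integrable, both exponents in \eqref{eq:pair1} converge to finite limits. By \eqref{eq:kappa}, the difference of these limits has modulus
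\begin{align}
\frac\pi3\cdot\frac{1-v_0}{v_0}\in(0,2\pi).
\end{align}
So their exponentials differ, and we have a contradiction in both cases.
\end{proof}

\subsubsection{Matching $n$ More Moments}
Assume first that $h=\sqrt n/d\leqslant h_0$. Apply \Cref{lem:pair} with $a=1/4$ and $m=d$, and put $\omega=\omega_+-\omega_-$. This measure lives on $[1/2,1]$. For $0<\epsilon\leqslant1/4$ define
\begin{align}
z_i&=\frac{\epsilon i}{n}\quad(1\leqslant i\leqslant n),\qquad Z(y)=\prod_{i=1}^n(y-z_i),\\
a_i&=\int\frac{\mathrm{d}\omega(y)}{(y-z_i)Z'(z_i)},\qquad
\nu_\pm=\frac{\omega_\pm}{Z}+\sum_{i=1}^n(-a_i)_\pm\,\delta_{z_i}.
\end{align}
The $\nu_\pm$ are finite positive measures on $[0,1]$. By Lagrange interpolation, a polynomial $Q$ of degree at most $n+d$ can be written as
\begin{align}
Q(y)=\sum_i\frac{Q(z_i)Z(y)}{(y-z_i)Z'(z_i)}+Z(y)Q_1(y),
\end{align}
with $\deg Q_1\leqslant d$. Consequently
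\begin{align}
\int Q\,\mathrm{d}(\nu_+-\nu_-)=\int Q_1\,\mathrm{d}\omega=0 .
\end{align}
Thus $\nu_\pm$ have equal moments of orders $0,\ldots,n+d$.

Now let $\epsilon\to0$ with $n,d$ fixed. Then $y^n/Z(y)\to1$ uniformly on $[1/2,1]$. Also $|Z'(z_i)|\geqslant(\epsilon/n)^{n-1}$, which gives $z_i^n|a_i|=O_n(\epsilon)$. Therefore
\begin{align}\label{eq:tv}
y^n\nu_\pm\to\omega_\pm\quad\text{in total variation}.
\end{align}

\subsubsection{The Missing Mass Example}
Define priors $\pi_\pm$ as follows. Draw the number $J$ of features from the Poisson law whose mean is the common mass of $\nu_\pm$. Draw $y_1,\ldots,y_J$ independently from the normalized $\nu_\pm$. Each observation shows $J$, and displays feature $s$ with probability $1-y_s$, independently over $s$. The alphabet is countable.

The variable $J$ has the same law under both priors. Given $J$, the records of the features in $n+d$ observations are IID. A particular record with $r$ displays has probability proportional to
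\begin{align}
\int(1-y)^ry^{n+d-r}\,\mathrm{d}\nu_\pm,
\end{align}
which does not depend on the sign. So the two priors give the same law to $n+d$ observations.

Let $f$ indicate that every feature is displayed in the first $n$ observations. Almost surely, this is the event that the missing mass is zero. Its probability is $\theta=\prod_s(1-y_s^n)$. The exponential formula for Poisson processes gives
\begin{align}
\E_{\pi_\pm}\,\theta^{1+\ii\tau}=\exp\int G(y^n)\,y^n\,\mathrm{d}\nu_\pm .
\end{align}
The function $G$ is bounded. By \eqref{eq:tv} and \eqref{eq:pair1}, these two expectations differ by at least $c/2$ when $\epsilon$ is small. The map $\theta\mapsto\theta^{1+\ii\tau}$ has Lipschitz constant $|1+\ii\tau|\leqslant C/h$ on $[0,1]$. Hence $W_1(\mu_{\pi_+},\mu_{\pi_-})\geqslant c'h$.

If $\sqrt n/d>h_0$, use the priors built for $d'=\lceil\sqrt n/h_0\rceil\geqslant d$. They also agree on $n+d$ observations, and $\sqrt n/d'\geqslant h_0/2$. This completes the proof.

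\subsection{Proof of \Cref{thm:pop}}

\subsubsection{Upper Bound}
For a small absolute constant $c_0$ put
\begin{align}
k=\Bigl\lfloor\min\Bigl\{\frac{d}{18\sqrt n},\ c_0\sqrt{\frac{d\log M}{n}}\Bigr\}\Bigr\rfloor .
\end{align}
If $k=0$, the claim follows from $W_1\leqslant1$. Otherwise take $w$ from \Cref{thm:rep}(a). Since $d\leqslant n$, we can choose $c_0$ so that
\begin{align}\label{eq:noise}
k^28^k\|w\|\leqslant\exp(Ck^2n/d)\leqslant\sqrt M .
\end{align}
Let $m_j$ be the $j$-th moment of $\mu_\pi$. For $1\leqslant j\leqslant k$, let $\widehat m_j$ be the average over the populations of the estimator of $\theta_P(f)^j$ used above. Its terms are IID and bounded by $\|w\|$. So $\Delta=\max_j|\widehat m_j-m_j|$ satisfies
\begin{align}
\E\Delta\leqslant16^{-k}+k\|w\|/\sqrt M .
\end{align}
Choose a probability measure $\widehat\mu$ on $[0,1]$ which minimizes, within $16^{-k}$, the largest difference between its first $k$ moments and the $\widehat m_j$. These moments are then within $2\Delta+16^{-k}$ of the $m_j$. By \Cref{lem:jackson} and \eqref{eq:noise},
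\begin{align}
\E\,W_1(\widehat\mu,\mu_\pi)\leqslant\frac Ck+C8^k\bigl(2\E\Delta+16^{-k}\bigr)\leqslant\frac{C'}k .
\end{align}

\subsubsection{Lower Bound}
Suppose that two priors give the whole data laws at total variation distance $\eta$. By the triangle inequality, the risk is at least $\frac12(1-\eta)W_1(\mu_\pi,\mu_{\pi'})$. The priors of \Cref{thm:bias} have $\eta=0$, and they give the first term.

For the second term, let $m=\max\{m_0,\lceil\log_2(4M)\rceil\}$ with a large absolute integer $m_0$. We must show $\mathcal R\geqslant c/\sqrt m$. If $m>12n$, this follows from the first term, because $d\leqslant n$.

Otherwise apply \Cref{lem:pair} with $a=m/(50n)$, so that $h=\sqrt{2/(25m)}$. Take a two-letter alphabet, and let $f$ indicate that the first letter is missing. Give that letter probability $p=1-y$, with $y$ drawn from the normalized $\omega_\pm$. Then $\theta=y^n$, and \eqref{eq:pair2} gives
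\begin{align}
W_1(\mu_{\pi_+},\mu_{\pi_-})\geqslant ch\geqslant c'/\sqrt m .
\end{align}
Let $N=n+d\leqslant2n$, and expand the probabilities $\binom Nrp^r(1-p)^{N-r}$ in powers of $p$. Summed over $r$, the moduli of the coefficients of $p^j$ give $\binom Nj2^j$. The first $m$ moments of $p$ agree, and $p\leqslant2a$. So for one population the two laws are at $\ell_1$ distance at most
\begin{align}
\sum_{j>m}\binom Nj(4a)^j\leqslant\sum_{j>m}\Bigl(\frac{8\e na}{j}\Bigr)^j\leqslant2^{-m}.
\end{align}
For $M$ populations we get $\eta\leqslant M2^{-m}\leqslant1/4$, as required.

\subsection{Proofs of the Corollaries}

\subsubsection{\Cref{cor:law}}
For (a), write the function as a combination, with coefficients in $[-1,1]$, of at most $2^{bk}$ products of indicators. Apply \Cref{thm:rep}(b) to each product.

For (b), consider finite products of integrals $\int h\,\mathrm{d}\mu$, with $h$ continuous and $|h|\leqslant1$. By the Stone--Weierstrass theorem, some linear combination of such products is uniformly within $\epsilon/2$ of $\Phi$. Let $A$ be the sum of the moduli of its coefficients. Pad the products with factors $h=1$ to a common length $k$ such that $A16^{-k}\leqslant\epsilon/2$. Now apply \Cref{thm:rep}(a).

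\subsubsection{\Cref{cor:test}}
Put $\xi_1=t\sqrt n(1-1/k)$ and $\xi_r=-t\sqrt n/k$ for $2\leqslant r\leqslant k$. For independent copies $R_1,\ldots,R_k$ of $R$, with average $\bar R$,
\begin{align}
\prod_r\E\,\e^{\ii\xi_rR}=\E\,\e^{\ii t\sqrt n(R_1-\bar R)} .
\end{align}
This differs from the target by at most
\begin{align}
|t|\sqrt n\;\E|\bar R-\E R|\leqslant|t|\sqrt{n\Var[R]/k}.
\end{align}
Let $Q_r$ be the Taylor polynomial of $\e^{\ii\xi_rx}$ of degree $d_r=\lceil2\e|\xi_r|+2\log_2k\rceil$. Its error on $[0,1]$ is at most $2^{-d_r}\leqslant k^{-2}$. Since $(1+k^{-2})^k\leqslant\e$, replacing the exponentials by the $Q_r$ changes the product by at most $\e/k$.

Apply \Cref{thm:rep}(a) to $f_r=Q_r(R)/(1+k^{-2})$. These functions depend on $P$, which is allowed because the scheme does not. After rescaling, the scheme adds an error of at most $\e\,16^{-k}$. Note that $\e/k+\e\,16^{-k}\leqslant3/k$.

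Finally, $\prod_rQ_r(R(Y_r))$ is a polynomial in the unobserved values $R(Y_r)$, of total degree at most
\begin{align}
\sum_rd_r\leqslant C(k+|t|)\sqrt n,
\end{align}
where we used $k\leqslant n$. Reserve that many further observations. Each monomial is the conditional mean of a product of losses $\ell(Y_r,\cdot)$ at distinct reserved observations. Substituting these products gives an estimator with the same expectation. For $R=M_0$, use \eqref{eq:varM}.

\subsubsection{\Cref{cor:one}}
The function averaged in $\widehat\psi_u$ is a product of $k$ factors of modulus one. By \Cref{thm:rep}(a) and the centering argument above,
\begin{align}
|\E\widehat\psi(t)-\psi(t)|\leqslant16^{-k}+|t|\sigma/\sqrt k .
\end{align}
By Minkowski's inequality, the standard deviation of $\widehat\psi(t)$ is at most $\|w\|\max_u\Var[\widehat\psi_u(t)]^{1/2}$.

\subsubsection{\Cref{cor:stream}}
If $b>L$, then $N\geqslant L$ and the two probabilities are equal. Otherwise put $k=\lceil(L/b)^{1/3}\rceil$ and $n=\lceil L/k\rceil$. Pad the computation with idle steps, and cut it into $k$ blocks of length $n$.

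Fix the initial state and the memory states at the ends of the blocks. The probability of this sequence is $\prod_r\theta_P(f_r)$, where $f_r\in[0,1]$ is the probability of the $r$-th transition given the observations in its block. There are at most $2^{bk}$ sequences. By \Cref{thm:rep}(b), for every $P$ the acceptance probability is within $2^{-bk}$ of the mean of one bounded function of
\begin{align}
n+O(k\sqrt{nb})=O(L^{2/3}b^{1/3})
\end{align}
observations. That function has the same mean under both priors, and $bk\geqslant(Lb^2)^{1/3}$.

\section{Conclusion}

For products of bounded statistics, and as far as bias is concerned, each further replication costs $\Theta(\sqrt n)$ observations. A missing mass event shows that it cannot cost less. With many populations this gives consistent estimation from fewer than two samples of each. Two questions remain open: the exact risk in \Cref{thm:pop} when $d=o(n)$, and whether the exponent $2/3$ in \Cref{cor:stream} can be lowered.

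\begin{thebibliography}{99}

\bibitem{good}
I.~J. Good, ``The population frequencies of species and the estimation of population parameters,'' \emph{Biometrika}, vol.~40, pp. 237--264, 1953.

\bibitem{mcallester}
D.~McAllester and L.~Ortiz, ``Concentration inequalities for the missing mass and for histogram rule error,'' \emph{J. Mach. Learn. Res.}, vol.~4, pp. 895--911, 2003.

\bibitem{benhamou}
A.~Ben-Hamou, S.~Boucheron, and M.~I. Ohannessian, ``Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications,'' \emph{Bernoulli}, vol.~23, pp. 249--287, 2017.

\bibitem{skorski}
M.~Skorski, ``On missing mass variance,'' arXiv preprint, April 2021.

\bibitem{halmos}
P.~R. Halmos, ``The theory of unbiased estimation,'' \emph{Ann. Math. Statist.}, vol.~17, pp. 34--43, 1946.

\bibitem{efronstein}
B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, pp. 586--596, 1981.

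\bibitem{bousquet}
O.~Bousquet and C.~Houdr\'e, ``Iterated jackknives and two-sided variance inequalities,'' arXiv:1912.12776.

\bibitem{xu}
T.~Xu, R.~Zhu, and X.~Shao, ``On variance estimation of random forests with infinite-order U-statistics,'' arXiv:2202.09008.

\bibitem{elkaroui}
N.~El~Karoui and E.~Purdom, ``Can we trust the bootstrap in high-dimensions? The case of linear models,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.

\bibitem{clarte}
L.~Clart\'e, A.~Vandenbroucque, G.~Dalle, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a, ``Analysis of bootstrap and subsampling in high-dimensional regularized regression,'' arXiv:2402.13622.

\bibitem{jiaohan}
J.~Jiao and Y.~Han, ``Bias correction with jackknife, bootstrap, and Taylor series,'' arXiv:1709.06183.

\bibitem{tian}
K.~Tian, W.~Kong, and G.~Valiant, ``Learning populations of parameters,'' in \emph{NeurIPS}, 2017.

\bibitem{vinayak}
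R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{ICML}, 2019.

\bibitem{newman}
D.~J. Newman and T.~J. Rivlin, ``Approximation of monomials by lower degree polynomials,'' \emph{Aequationes Math.}, vol.~14, pp. 451--455, 1976.

\bibitem{kls}
J.~Kahn, N.~Linial, and A.~Samorodnitsky, ``Inclusion-exclusion: Exact and approximate,'' \emph{Combinatorica}, vol.~16, pp. 465--477, 1996.

\bibitem{bcwz}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka, ``Bounds for small-error and zero-error quantum algorithms,'' in \emph{FOCS}, 1999, pp. 358--368.

\bibitem{ambainis}
A.~Ambainis, ``Quantum walk algorithm for element distinctness,'' \emph{SIAM J. Comput.}, vol.~37, pp. 210--239, 2007.

\bibitem{mnrs}
F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha, ``Search via quantum walk,'' \emph{SIAM J. Comput.}, vol.~40, pp. 142--164, 2011.

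\bibitem{marriott}
C.~Marriott and J.~Watrous, ``Quantum Arthur--Merlin games,'' \emph{Comput. Complexity}, vol.~14, pp. 122--152, 2005.

\bibitem{sherstov}
A.~A. Sherstov, ``Making polynomials robust to noise,'' \emph{Theory of Computing}, vol.~9, pp. 593--615, 2013.

\bibitem{wuyang}
Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp. 3702--3720, 2016.

\bibitem{battiston}
M.~Battiston, F.~Ayed, F.~Camerlenghi, and S.~Favaro, ``Consistent estimation of small masses in feature sampling,'' \emph{J. Mach. Learn. Res.}, 2021.

\bibitem{raz}
R.~Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{FOCS}, 2016.

\bibitem{devore}
R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\end{thebibliography}

\end{document}
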